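# Truthful Federated Learning Auctions under Long-Term Energy Constraints: A Tight Battery Threshold unless NP = RP

Claude

*Autonomous unpublished manuscript*

***Abstract*—A federated learning server buys training from $I$ battery-limited devices over many time slots. Respecting every battery exactly is NP-hard, so an efficient auction needs some slack. We determine how much it needs when each device can misreport all of its prices together. For bids collected in advance and data demands counted in unary, we give a polynomial-time, truthful-in-expectation mechanism whose expected social cost is at most the optimum and which exceeds no battery by more than a factor $O(\log I/\log\log I)$. Unless NP = RP, no such mechanism can improve the order of this factor, even with an exponential approximation ratio. The loss is caused by incentives: the lower bound holds when all devices use a common local accuracy, and in that case an ordinary algorithm has ratio 2 with battery factor 3. We also find the tight factor when each battery lasts for $B=o(\log I)$ participations. Finally, suppose that accuracies are common, prices lie within a constant factor $R$ of public list prices, and every device is negligible. Unless NP ⊆ P/poly, the best polynomial-time truthful ratio at any fixed battery factor of at least 3 is then $\Theta(R)$, which is achieved by ignoring the bids.**

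## I. Introduction

Federated learning trains a shared model on data that stay on users' devices. Training drains batteries, so the server must pay for it, and reverse auctions are a common way to choose participants and payments. Yuan, Jiao, Zhu and Zhang [1] formulated the multi-slot problem, in which every slot needs enough training data and each device has one battery for the whole horizon. They sought a mechanism that is fast, cheap and truthful. They noted that the Vickrey–Clarke–Groves (VCG) mechanism is intractable here, and that the batteries and the nonlinear model obstruct the usual route to fractional VCG. Their mechanism, FLORA, treats truthfulness one bid at a time and measures battery violation in expectation.

Are the three goals compatible when the strategic unit is the device and the battery bound must hold in every run? There are three difficulties.

- **Challenge 1: One device, many prices.** A device's bid in one slot affects its work in others. Monotonicity in each separate price therefore does not make it truthful.
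- **Challenge 2: Hard batteries.** Deciding whether any schedule respects all batteries contains 3-Partition. We therefore allow each device to spend $\beta$ times its battery, and compare with the optimum for the original batteries. We call $\beta$ the *overdraft*.
- **Challenge 3: Arbitrary mechanisms.** The failure of VCG does not exclude other designs. A lower bound must cover every randomized allocation and payment rule, including rules that exploit the overdraft.

Existing results do not settle the question. The classical impossibility theorems for additive cost minimization concern VCG-based mechanisms without overdraft [2], [3]. The hardness results for general truthful-in-expectation mechanisms in [4]–[6] use submodular valuations, whereas our bidders have additive costs.

In this paper, we determine the order of the overdraft that polynomial-time truthfulness requires. Suppose that each battery lasts for at least $B$ participations, and put $\varphi=(\ln I)/B$. Truthfulness is in expectation throughout. Our algorithms receive all bids in advance and run in time polynomial in the input size, with data demands in unary.

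1. **The threshold.** For $B=o(\log I)$, overdraft $O(\varphi/\ln\varphi)$ suffices for a truthful mechanism with expected cost at most the optimum. Unless NP = RP, overdraft $\Omega(\varphi/\ln\varphi)$ is necessary even for an exponential ratio (Corollary 1).
2. **The separation.** The lower bound uses a common local accuracy. On all such instances, an algorithm achieves ratio 2 and overdraft $2+1/B$ (Theorem 2). It is monotone in every single price, which is the condition used in [1].
3. **Bounded prices and small devices.** Let prices lie within a constant factor $R$ of public list prices. Unless NP ⊆ P/poly, every fixed overdraft forces ratio $\Omega(R)$, even when each device is a vanishing part of the market (Theorem 5).

Section II reviews related work, and Section III gives the model. Sections IV and V present the allocation and payment algorithms. Section VI gives the lower bounds, and Section VII concludes. Proofs are in the Appendix.

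## II. Related Work

We discuss three groups of work and then explain how our results differ.

**Auctions with Long-Term Constraints:** FLORA [1] combines online primal-dual updates, randomized rounding and the one-parameter payments of Archer and Tardos [7]. Dai, Golrezaei and Jaillet [8] study agents who manipulate dual prices across rounds. They obtain $\tilde O(\sqrt T)$ regret over $T$ rounds at an equilibrium, for independent identically distributed values and discounting agents.

**Computational Limits of Truthfulness:** Lavi and Swamy [9] turn LP-based approximations for packing problems into truthful mechanisms. Covering problems behave differently. Nisan and Ronen [2] show that a truthful VCG-based mechanism for cost minimization is either optimal or arbitrarily bad. Dughmi and Roughgarden [3] show the same for mechanisms that optimize over a fixed set of lotteries. Minooei and Swamy [10] nevertheless obtain truthful approximations for multidimensional vertex cover by other means. Separations between algorithms and general mechanisms are known for public projects and combinatorial auctions [11], [4]–[6]. Arguing directly from one bidder's incentives, and using nonuniform advice, are ideas from that line of work.

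**Rounding and Congestion:** Our upper bounds combine standard tools. These are randomized rounding with pessimistic estimators [12], knapsack-cover inequalities [13], and rounding that preserves sorted prefix sums [14], [15]. Hardness of packing with congestion was shown by Chekuri and Khanna [16] and by Chuzhoy et al. [17]. Like those reductions, ours turns mutually inconsistent choices into load on one resource.

TABLE I: Comparison with the closest results

| Reference | Private information | Mechanisms | Result |
|---|---|---|---|
| [1] | One price at a time | One online design | Regret and expected battery violation |
| [2], [3] | Cost vectors | VCG-based | Optimal or unbounded, without overdraft |
| [4]–[6] | Submodular values | All truthful in expectation | Hardness of welfare maximization |
| This work | Additive cost vectors | All truthful in expectation | Tight overdraft, unless NP = RP |

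Our lower bound differs from [2], [3] in placing no restriction on the form of the mechanism. As [10] shows, that distinction can change the answer. It differs from [16], [17] in applying to a problem that algorithms solve with constant ratio and constant overdraft. We know of no earlier tight separation between the capacity needed by algorithms and by truthful procurement mechanisms.

## III. Model and Problem Formulation

### A. System Modeling

**Devices and Slots:** We use the system of [1], with $I\ge2$ devices and $T$ slots. Each device is available in some of the slots. Table II lists the inputs. Only the costs are private. Demands are positive integers written in unary, since they count samples that must be processed. All other numbers are nonnegative rationals written in binary.

TABLE II: Notations

| Symbol | Meaning |
|---|---|
| $c_{it}$, $b_{it}$ | True and reported cost of device $i$ in slot $t$ |
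| $d_{it}$, $D_t$ | Integer numbers of samples held by $i$ and required in $t$ |
| $\kappa_{it}$ | Global iterations required by the local accuracy of $i$ |
| $e_{it}$, $\Omega_i$ | Energy per global iteration; positive battery capacity |
| $\zeta_t$ | Server cost per participant and iteration |

**Teams:** A *team* for slot $t$ is a set $W$ of available devices with $\sum_{i\in W}d_{it}\ge D_t$. It runs $K_t(W)=\max_{i\in W}\kappa_{it}$ iterations, so member $i$ spends energy $K_t(W)e_{it}$. Its social cost is
$$C_t(W;c)=\sum_{i\in W}c_{it}+\zeta_t|W|K_t(W).$$
An instance has *common accuracy* if $\kappa_{it}$ does not depend on $i$.

**Battery Depth:** A team is *admissible* if no member spends more than its whole battery. An instance has *depth* $B$, a positive integer, if every member $i$ of every admissible team spends at most $\Omega_i/B$. Every instance has depth 1.

### B. Problem Formulation and Algorithmic Challenges

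**Formulation:** A *schedule* chooses a team $W_t$ for every slot. It is *$\beta$-feasible* if
$$\sum_{t:\,i\in W_t}K_t(W_t)e_{it}\le\beta\,\Omega_i\qquad\text{for all }i.\tag{1}$$
Let $\mathrm{OPT}(c)$ be the least social cost of a 1-feasible schedule. As is standard in procurement [10], we assume that no device is a monopolist: for each device, some 1-feasible schedule avoids it.

An *$(\alpha,\beta)$-algorithm* always returns a $\beta$-feasible schedule, with expected cost at most $\alpha\,\mathrm{OPT}(c)$. An *$(\alpha,\beta)$-mechanism* also returns payments. Algorithms may draw uniform integers from a given range. Fair coins simulate such draws with exponentially small error, which does not affect our lower bounds.

**Challenges:** Constant overdraft can be obtained by doubling fractional winning probabilities and capping them at one. The cap destroys the linearity that fractional VCG needs. Keeping the probabilities unchanged preserves linearity but allows larger fluctuations in energy. We show that no mechanism avoids this conflict.

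### C. Overview of the Proposed Mechanism

> **Algorithm 1: The Truthful Mechanism**
> 1. Solve the relaxation (2) for the reported costs.
> 2. Round its solution by Algorithm 2.
> 3. Train with the selected teams, and pay according to (4).

## IV. Social Cost Minimization

### A. Fractional Algorithm

We remove the nonlinearity by using a variable $z_{tW}\ge0$ for each slot and admissible team:
$$\begin{aligned}\mathrm{LP}(b)=\min\ &\sum_{t,W}C_t(W;b)z_{tW}\\ \text{s.t. }&\sum_Wz_{tW}=1\quad\forall t,\qquad \sum_{t}\sum_{W\ni i}K_t(W)e_{it}z_{tW}\le\Omega_i\quad\forall i.\end{aligned}\tag{2}$$
The constraints do not depend on the bids, and $\mathrm{LP}(b)\le\mathrm{OPT}(b)$.

**Lemma 1.** *An optimal solution of (2) with at most $2I$ variables strictly between 0 and 1 can be found in polynomial time.*

*Proof.* See Appendix A. □

### B. Randomized Rounding Algorithms

The first algorithm preserves the probability of every team. It builds $2I$ schedules, all with low energy use, and picks one uniformly.

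> **Algorithm 2: Shift Rounding** (with rational parameter $\lambda>1$)
> 1. Put $m=2I$. For each slot $t$, partition $[0,m)$ into half-open intervals of lengths $mz_{tW}$.
> 2. Draw $\xi$ uniformly from $[0,1)$. For $j=0,\dots,m-1$, let $W_{t,j}$ be the team whose interval contains $\xi+j$. Let $a_{i,t,j}\in[0,1]$ be the energy of $i$ in that team, in units of $\Omega_i/B$.
> 3. Choose shifts $s_1,\dots,s_T\in\mathbb Z_m$ in order. Each minimizes the expectation of
> $$\Phi=\sum_{i}\sum_{j\in\mathbb Z_m}\prod_t\bigl(1+(\lambda-1)a_{i,t,j+s_t}\bigr),$$
> given the earlier shifts, when the later shifts are independent and uniform.
> 4. Draw $j\in\mathbb Z_m$ uniformly and return $(W_{t,j+s_t})_t$.

The second algorithm shows what is possible without device-level incentives.

> **Algorithm 3: Doubling Rounding** (for common accuracy)
> 1. Put $x_{it}=\sum_{W\ni i}z_{tW}$ and $q_{it}=\min\{1,2x_{it}\}$. Accept the bids with $q_{it}=1$ and reject those with $q_{it}=0$.
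> 2. Sort the remaining bids of each slot by decreasing data size. Sort those of each device by decreasing energy $\kappa_{it}e_{it}$.
> 3. Sample a 0/1 vector with mean $q$ whose sum over every prefix of every sorted list is the floor or ceiling of the corresponding sum of $q$.

### C. Cost and Overdraft Analysis

**Theorem 1.** *On an instance of depth $B$, Algorithm 2 runs in polynomial time and selects team $W$ in slot $t$ with probability exactly $z_{tW}$. It is a $(1,\beta)$-algorithm with*
$$\beta=\frac{\ln(2I^2)+(\lambda-1)(B+1)}{B\ln\lambda}.\tag{3}$$
*With $\varphi=(\ln I)/B$ and a suitable $\lambda$, this is $O(\varphi/\ln(2+\varphi))$ for $\varphi\ge1$, and $1+O(\sqrt\varphi)$ for $\varphi\le1$.*

*Proof.* See Appendix A. □

**Theorem 2.** *On instances of depth $B$ with common accuracy, Algorithm 3 is a polynomial-time $(2,\,2+1/B)$-algorithm. Each winning probability $q_{it}$ is non-increasing in $b_{it}$ when all other prices are fixed.*

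*Proof.* See Appendix B. □

## V. Payment Allocation

### A. Payment Allocation Algorithm

We use fractional VCG payments, as in [9]. Let $\mathrm{LP}_{-i}(b_{-i})$ be the value of (2) without device $i$. It is finite because $i$ is not a monopolist. Device $i$ receives
$$r_i=\sum_{t:\,i\in W_t}b_{it}+\mathrm{LP}_{-i}(b_{-i})-\mathrm{LP}(b).\tag{4}$$

### B. Economic Properties Analysis

**Definition 1. *Utility.*** The utility of device $i$ is $r_i-\sum_{t:\,i\in W_t}c_{it}$.

**Definition 2. *Truthfulness.*** A mechanism is truthful if, for every $i$, $c_i$ and $b_{-i}$, reporting the vector $c_i$ maximizes the expected utility of $i$.

**Definition 3. *Individual Rationality.*** A mechanism is individually rational if a truthful device has nonnegative utility in every run.

**Theorem 3.** *Algorithm 1 is a polynomial-time, truthful, individually rational $(1,\beta)$-mechanism, with $\beta$ as in Theorem 1.*

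*Proof.* See Appendix C. □

## VI. Lower Bounds

The results of this section do not assume individual rationality or any bound on payments. They also apply to online mechanisms that satisfy Definition 2.

### A. The Battery Threshold

**Theorem 4.** *Fix a positive integer $a$. Let $g(I)\ge2$ and $B(I)\ge1$ be polynomial-time computable integer functions such that*
$$B\,g\ln g\le\tfrac1{28}\ln I\qquad\text{for all large }I.$$
*Unless NP = RP, there is no polynomial-time truthful $(2^{(I+T)^a},\beta)$-mechanism with $\beta<g$ for instances of depth $B$. This holds even with common accuracy and zero server cost, and even if (1) is required only with probability $1-1/I$.*

*Proof.* See Appendix D. □

The proof uses one device that can serve any slot alone, and free helpers that can replace it only by acting together. If that device charges only for a set of slots that the helpers can cover, the optimum is zero, so the mechanism must release it from those slots. Truthfulness then forces the mechanism to release it from almost as much work when it charges for every slot. This last bid contains no information about which slots to release. We construct helpers for which finding such slots is hard even with overdraft.

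**Corollary 1.** *Let $B=o(\log I)$ be polynomial-time computable, let $\varphi=(\ln I)/B$, and assume NP ≠ RP. For each ratio between $1$ and $2^{(I+T)^a}$, the overdraft needed by polynomial-time truthful mechanisms at depth $B$ is*
$$\Theta(\varphi/\ln\varphi).$$
*More precisely, $O(\varphi/\ln\varphi)$ is achievable, and $\varphi/(30\ln\varphi)$ is not achievable for all large $I$. For unrestricted instances, the threshold is $\Theta(\log I/\log\log I)$.*

*Proof.* Theorem 3 gives the upper bound. For the lower bound, apply Theorem 4 with an integer $g$ satisfying $\varphi/(30\ln\varphi)<g\le\varphi/(28\ln\varphi)$. □

### B. Bounded Prices and Small Devices

The proof of Theorem 4 uses zero prices, very large prices and a dominant device. None of these is needed for truthfulness to be costly.

An instance is *$R$-bounded* if there are public list prices $\ell_{it}>0$ and all costs and bids lie in $[\ell_{it},R\ell_{it}]$. It has *small devices* if $\sum_tc_{it}\le\mathrm{OPT}(c)/\sqrt T$ for every device and every allowed cost profile.

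**Theorem 5.** *Fix $\beta\ge3$ and a depth $B$. There is $\gamma>0$ such that the following hold for every fixed integer $R\ge2$, on $R$-bounded instances of depth $B$ with common accuracy.*

1. *A polynomial-time mechanism that ignores the bids is a truthful, individually rational $(2R,\beta)$-mechanism.*
2. *Unless NP ⊆ P/poly, there is no polynomial-time truthful $(\gamma R,\beta)$-mechanism, even for instances with small devices.*

*Proof.* See Appendix E. □

## VII. Conclusion

With common accuracy, constant overdraft suffices for a constant ratio and monotonicity in each bid. Unless NP = RP, polynomial-time truthfulness for whole devices instead needs overdraft $\Theta(\log I/\log\log I)$. Across that threshold, the best ratio falls from exponential to one. Constant overdraft suffices again once batteries last for $\Omega(\log I)$ participations. Our upper bounds are offline and randomized. We leave open the threshold for deterministic mechanisms, and whether Theorem 2 extends to unequal accuracies.

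## Appendix

### A. Proofs of Lemma 1 and Theorem 1

*Lemma 1.* For each slot $t$ and each value $K$ among its $\kappa_{it}$, build a layered acyclic graph that decides, device by device, whether to include that device. Only available devices with $\kappa_{it}\le K$ and $Ke_{it}\le\Omega_i$ may be included. A node records the data collected so far, capped at $D_t$, and whether a device with $\kappa_{it}=K$ has been included.

Paths ending with data $D_t$ and such a device correspond to admissible teams with $K_t(W)=K$. Cost and energy are additive along arcs. Sending one unit of flow through the graphs of each slot, subject to the battery constraints, is therefore a polynomial-size LP equivalent to (2).

Solve it, decompose the flow into polynomially many paths, and find an optimal vertex of (2) restricted to those teams. This vertex has at most $T+I$ positive variables. Suppose that $F$ slots contain fractional variables, and that there are $p$ such variables. Then $p+T-F\le T+I$ and $p\ge2F$. Hence $p\le2I$. □

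*Theorem 1.* It suffices to draw $\xi$ from the multiples of $1/Q$, where $Q$ is a common denominator of $z$. The expectations in Step 3 factor over slots. So the running time is polynomial.

Team $W$ appears in the list of slot $t$ exactly $mz_{tW}$ times in expectation. Whatever the shifts are, Step 4 picks a uniform entry of each list. Thus $W$ is selected with probability $z_{tW}$, and the expected cost is the value of (2).

Team $W$ never appears more than $\lceil mz_{tW}\rceil$ times. At most $2I=m$ variables are fractional, so
$$\frac1m\sum_{t,j}a_{i,t,j}\le B+1\qquad\text{for every }i.$$
Under independent uniform shifts, it follows that $\mathbb E\Phi\le mIe^{(\lambda-1)(B+1)}$. The shifts chosen in Step 3 make $\Phi$ no larger than this. Since $\lambda^a\le1+(\lambda-1)a$ on $[0,1]$, every $i$ and $j$ satisfy
$$\lambda^{\sum_ta_{i,t,j+s_t}}\le\Phi\le2I^2e^{(\lambda-1)(B+1)}.$$
This proves (3).

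For $\varphi\ge1$, take $\lambda=2+\lceil\varphi\rceil$. For $\varphi\le1$, take $\lambda=1+\delta$ with rational $\delta\in[\sqrt\varphi,2\sqrt\varphi]$. The inequality $\delta/\ln(1+\delta)\le1+\delta/2$ then gives
$$\beta\le(1+\delta/2)(1+1/B+3\varphi/\delta)=1+O(\sqrt\varphi).\qquad\square$$

### B. Proof of Theorem 2

The slot prefixes form one laminar family, and the device prefixes form another. The incidence matrix of a union of two laminar families is totally unimodular [18, Theorem 41.11]. The floor and ceiling constraints therefore cut out an integral polytope in the unit cube, and it contains $q$. Writing $q$ as a convex combination of its vertices implements Step 3 in polynomial time.

Let $X$ be the sampled vector. For weights $h_1\ge\dots\ge h_p\ge0$ along one list, put $h_{p+1}=0$. Summation by parts gives
$$\Bigl|\sum_jh_j(X_j-q_j)\Bigr|=\Bigl|\sum_j(h_j-h_{j+1})\sum_{l\le j}(X_l-q_l)\Bigr|\le h_1.\tag{5}$$

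*Data.* Fix $t$. Let $A=\{i:q_{it}=1\}$ and $D'=D_t-\sum_{i\in A}d_{it}$. If $D'\le0$, the demand is met. Otherwise put $d_i'=\min\{d_{it},D'\}$. Every team satisfies $\sum_{i\in W\setminus A}d_i'\ge D'$. Averaging over $z$ and doubling gives $\sum_{i\notin A}d_i'q_{it}\ge2D'$. By (5), $\sum_{i\notin A}d_i'X_{it}\ge D'$, so the demand is met.

*Energy and cost.* With common accuracy, both are linear in the accepted bids. Under $q$, device $i$ spends at most $2\Omega_i$. By (5), rounding adds at most $\Omega_i/B$. The expected cost is at most twice the value of (2).

*Monotonicity.* Change only $b_{it}$ to $b_{it}'$, and let $x'$ be the new marginals. Adding the two optimality inequalities of (2) gives $(b_{it}'-b_{it})(x_{it}'-x_{it})\le0$. So $x_{it}$ and $q_{it}$ are non-increasing. □

### C. Proof of Theorem 3

Let device $i$ have costs $c_i$, and let $z$ be the solution computed for bids $b$. By Theorem 1 and (4), its expected utility is
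$$\mathrm{LP}_{-i}(b_{-i})-\sum_{t,W}C_t\bigl(W;(c_i,b_{-i})\bigr)z_{tW}.$$
The first term does not depend on its report. Reporting $c_i$ minimizes the sum over the fixed feasible region of (2). A truthful device has utility $\mathrm{LP}_{-i}(b_{-i})-\mathrm{LP}(b)\ge0$ in every run. The other claims follow from Lemma 1 and Theorem 1. □

### D. Proof of Theorem 4

We first record the only consequence of truthfulness that we need. It is an instance of Rochet's cyclic monotonicity [19].

**Lemma 2.** *Fix a truthful mechanism, a device and the other devices' bids. Let $y_t(b)$ be the probability that the device does not serve slot $t$ when it bids $b$. Let $w\ge0$ be a vector, $S$ a set of slots, and $H>0$. Write $w_S$ for $w$ with its entries outside $S$ set to zero. If*
$$b^0,\qquad b^1=b^0+\tfrac H4w_S,\qquad b^2=b^0+Hw$$
*are allowed bids, then $w\cdot y(b^2)\ge\frac34\,w_S\cdot y(b^1)$.*

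*Proof.* Let $r(b)$ be the expected payment. Truthfulness says that $r(c)+c\cdot y(c)\ge r(b)+c\cdot y(b)$. Add this inequality for $(c,b)=(b^2,b^1)$, $(b^1,b^0)$ and $(b^0,b^2)$. The payments cancel, leaving
$$(b^2-b^0)\cdot y(b^2)\ge(b^2-b^1)\cdot y(b^1)+(b^1-b^0)\cdot y(b^0).$$
The left side is $Hw\cdot y(b^2)$. The right side is at least $\frac34Hw_S\cdot y(b^1)$. □

**Label cover.** An instance $G$ has a bipartite multigraph on $U\cup V$ without isolated vertices, a distribution of full support on its edges, and an alphabet $\Sigma$. Each edge $e=(u,v)$ has a partial map $\pi_e:\Sigma\to\Sigma$. Labels $a_u,a_v$ satisfy $e$ if $\pi_e(a_u)=a_v$. The value $\mathrm{val}(G)$ is the largest probability with which a labeling satisfies a random edge. Let $n$ be the encoding length, so $|U|,|\Sigma|\le n$. We use two published results.

- **(LC1)** For every constant $c>0$, it is NP-hard to distinguish $\mathrm{val}(G)=1$ from $\mathrm{val}(G)\le(\log n)^{-c}$ [20, Corollary 1.4].
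- **(LC2)** For every $\delta>0$, there is $L$ such that it is NP-hard to distinguish $\mathrm{val}(G)=1$ from $\mathrm{val}(G)\le\delta$ when $|\Sigma|\le L$ [21], [20, Section 3.3].

Call a label $\sigma$ *usable* for $u\in U$ if $\pi_e(\sigma)$ is defined on every edge at $u$ and agrees on parallel edges. Write $\pi_{uv}(\sigma)$ for that value. A labeling that satisfies all edges uses only usable labels. We reject $G$ immediately if some $u$ has none.

**The market of $G$.** There is a slot $t=(u,\sigma)$ for each $u$ and each label $\sigma$ usable for it. Its weight $w_t>0$ is the probability that a random edge has left endpoint $u$. There are at most $n^2$ slots, and their total weight lies in $[1,|\Sigma|]$.

Accuracy is common, server costs are zero, and each participation uses one unit of energy. A *helper* has battery $B$ and holds one sample in each slot where it is available. There are two kinds.

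- For each $u$, a *vertex helper* is available in all slots $(u,\sigma)$.
- There are $2n^2g^{14gB}$ independent *random helpers*. For each, draw the right endpoint $v$ of a random edge and a uniform function $h:\Sigma\to\{1,\dots,g\}$. For each $j\le g$, draw a list of $B$ independent left endpoints from the edge distribution conditioned on $v$. The helper is available in $(u,\sigma)$ if, for some $j$, the vertex $u$ is in list $j$ and $h(\pi_{uv}(\sigma))=j$.

The demand $D_t$ is the number of helpers available in slot $t$. Two further devices, the *main device* and the *backup*, each have battery $BT$ and hold $D_t$ samples in every slot $t$. Either can serve all slots alone. The market therefore has no monopolist, and it has depth $B$.

A set $J$ of slots is *light* if every helper is available in fewer than $gB$ of them. It is a *witness* if it is light and has weight $w(J)\ge1/4$. A slot served by neither the main device nor the backup needs all its helpers. In a $\beta$-feasible schedule with $\beta<g$, the set of such slots is therefore light.

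**Lemma 3.**
*(a) If $\mathrm{val}(G)=1$, there is a set $S$ with $w(S)=1$ such that, for every outcome of the draws, each helper is available in at most $B$ slots of $S$.*

*(b) If $\mathrm{val}(G)\le1/(1024g^4B^5)$, then with probability at least $1-2^{-n^2}$ the market has no witness.*

*Proof.* (a) Take a labeling that satisfies all edges, and let $S=\{(u,a_u):u\in U\}$. Then $w(S)=1$, and each vertex helper is available in one slot of $S$. For a random helper drawn at $v$, all neighbors of $v$ satisfy $\pi_{uv}(a_u)=a_v$. Only list $h(a_v)$ contributes, and it gives at most $B$ slots.

(b) Fix $J$ with $w(J)\ge1/4$, and put $J_u=\{\sigma:(u,\sigma)\in J\}$. If some $|J_u|\ge gB$, a vertex helper shows that $J$ is not light. Assume otherwise. We show that one random helper is available in at least $gB$ slots of $J$ with probability at least $g^{-14gB}$.

*Step 1: the vertex.* Define
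$$\nu_v(\tau)=\mathbb E_{u\mid v}\bigl|\{\sigma\in J_u:\pi_{uv}(\sigma)=\tau\}\bigr|,\qquad\rho_v=\sum_\tau\nu_v(\tau),\qquad\mu_v=\max_\tau\nu_v(\tau).$$
We have $\mathbb E\rho_v=w(J)\ge1/4$ and $\rho_v\le gB$. Hence $\Pr[\rho_v\ge1/8]\ge1/(8gB)$.

Label each $u$ uniformly from $J_u$ when this set is nonempty, and label each $v$ by a maximizer of $\nu_v$. A random edge is satisfied with probability at least $\mathbb E\mu_v/(gB)$. Thus $\mathbb E\mu_v\le gB\,\mathrm{val}(G)$. By Markov's inequality, $\mu_v$ exceeds $1/(64g^2B^3)$ with probability at most $1/(16gB)$. So with probability at least $1/(16gB)$,
$$\rho_v\ge\frac18\qquad\text{and}\qquad\mu_v\le\frac1{64g^2B^3}.\tag{6}$$
Fix such a $v$.

*Step 2: the function.* Put $Z_j=\sum_{\tau:h(\tau)=j}\nu_v(\tau)$. Its mean is $\rho_v/g$, and its variance is at most $\mu_v\rho_v/g$. By Chebyshev's inequality and (6),
$$\Pr[Z_j<\rho_v/(2g)]\le4g\mu_v/\rho_v\le1/(2g).$$
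With probability at least $1/2$, we therefore have $Z_j\ge1/(16g)$ for all $j$. Fix such an $h$.

*Step 3: the lists.* Fix $j$, and let
$$X(u)=|\{\sigma\in J_u:h(\pi_{uv}(\sigma))=j\}|.$$
Then $\mathbb E_{u\mid v}X=Z_j$. Since $X\le gB$, we have $\min\{X,B\}\ge X/g$. With $f=1/(16g^2)$, this gives
$$\sum_{k=1}^B\Pr[X\ge k]\ge f.$$
As $\sum_k1/(2k^2)<1$, some $k\le B$ satisfies $\Pr[X\ge k]\ge f/(2k^2)$.

Each $u$ with $X(u)\ge1$ has conditional probability at most $\mu_v\le f/(4B^3)$. Excluding up to $B$ such vertices removes probability at most $f/(4k^2)$. Let $p=\lceil B/k\rceil$, so $p\le B$ and $p\le2B/k$. The first $p$ entries of list $j$ are distinct and all have $X\ge k$ with probability at least
$$\Bigl(\frac f{4k^2}\Bigr)^p\ge\Bigl(\frac f{4k^{4/k}}\Bigr)^B\ge\Bigl(\frac f{20}\Bigr)^B=(320g^2)^{-B}.$$
Here we used $k^{4/k}<5$. On this event, list $j$ contributes at least $B$ slots of $J$.

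The lists are independent given $v$ and $h$. They contribute disjoint sets of slots, because a slot determines $h(\pi_{uv}(\sigma))$. The helper is thus available in at least $gB$ slots of $J$ with probability at least
$$\frac{(320g^2)^{-gB}}{32gB}\ge g^{-14gB},$$
using $320g^2\le g^{11}$ and $32gB\le g^{3gB}$.

Consequently, $J$ is light with probability at most $e^{-2n^2}$. A union bound over at most $2^{n^2}$ sets proves (b). □

**The reduction.** Suppose that the mechanism excluded by Theorem 4 exists. Take $G$ from (LC1) with $c=6$. Put $I=n^6$, $g=g(I)$ and $B=B(I)$. Then $g^{14gB}\le\sqrt I$, so the market has at most $2n^5+n+2$ devices and is built in polynomial time. Add idle devices to reach exactly $I$. Since $gB=O(\log n)$, Lemma 3(b) applies to all sufficiently large no-instances.

Let $\alpha=2^{(I+T)^a}$. The helpers bid zero, the backup bids $4\alpha n\,w$, and the main device bids $w$. These bids have polynomial length. Run the mechanism, and let $J$ be the set of slots served by neither the main device nor the backup. Accept if $J$ is a witness.

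Suppose that $\mathrm{val}(G)=1$, and take $S$ from Lemma 3(a). Consider the alternative bid $b^1=w_S/4$ for the main device. The helpers can serve $S$ and the main device can serve the other slots, at total cost zero. So the mechanism's expected cost at this bid is zero, and $w_S\cdot y(b^1)=1$. Lemma 2 with $b^0=0$ and $H=1$ gives
$$w\cdot y(w)\ge3/4.$$

At the actual bids, the optimum is at most $n$, so the expected cost is at most $\alpha n$. The backup therefore serves expected weight at most $1/4$, and $\mathbb E\,w(J)\ge1/2$. Since $w(J)\le n$, we get $\Pr[w(J)\ge1/4]\ge1/(4n)$. The set $J$ is light with probability at least $1-n^{-6}$. It is thus a witness with probability at least $1/(5n)$.

Repeat the run $10n$ times on the same market. A yes-instance is accepted with probability at least $1-e^{-2}$. A no-instance is accepted with probability at most $2^{-n^2}$. Hence NP ⊆ BPP, which implies NP = RP [22]. □

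### E. Proof of Theorem 5

*Part 1.* Run Algorithm 3 on the list prices, and pay $R\ell_{it}$ for each participation. Bids have no effect, and payments cover costs. The expected social cost is at most $2R\,\mathrm{OPT}(\ell)\le2R\,\mathrm{OPT}(c)$.

*Part 2.* Put $g=\lfloor\beta\rfloor+1$. Take $L$ from (LC2) for $\delta=1/(1024g^4B^5)$, and set $\gamma=1/(192L)$. Suppose that a polynomial-time truthful $(\gamma R,\beta)$-mechanism exists.

Fix a large input length $n$. There are at most $2^n$ instances of that length. By Lemma 3(b) and a union bound, one fixed string of random bits builds their markets so that no market of a no-instance has a witness. We use this string as advice.

*Prices.* In slot $t$, the list price is $w_t$ for the main device, $R^2w_t$ for the backup, and $w_t/D_t$ for each helper. Helpers and backups always bid their list prices. For a yes-instance, fix $S$ from Lemma 3(a) and define the main device's bids
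$$b^0=w,\qquad b^1=w+\tfrac{R-1}4w_S,\qquad b^2=Rw.$$
The optimum of this market is at most $L$ under $b^1$, and at most $RL$ under $b^2$.

*Small devices.* Combine $k=n^3$ markets, with disjoint slots and devices. Every team for slot $t$ costs at least $w_t$, so the combined optimum is at least $k$. Each device has total cost at most $R^3L$, and $T\le knL$. The combination therefore has small devices for large $n$.

*Averaging.* Let $Y$ be any nonempty set of yes-instances of length $n$. Draw $k$ instances independently and uniformly from $Y$, and combine their markets. Each main device independently bids $b^2$ with probability $1/R$, and $b^1$ otherwise. The expected optimum is at most $2kL$. Choose a position $j$ uniformly. The expected cost that the mechanism incurs in market $j$ is at most $2\gamma RL$.

Conditioned on its main device bidding $b^1$, that cost is at most $4\gamma RL$. At this bid, serving a slot $t\in S$ costs at least $(R-1)w_t/4$. Hence
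$$\mathbb E\,[\,w_S\cdot y(b^1)\,]\ge1-\frac{16\gamma RL}{R-1}\ge\frac56.$$
The choice between $b^1$ and $b^2$ in market $j$ is independent of $j$, the instances and all other bids. Applying Lemma 2 with $H=R-1$ for each realization of these gives
$$\mathbb E\,[\,w\cdot y(b^2)\,]\ge5/8.$$

Now condition on the bid $b^2$. The expected cost in market $j$ is at most $2\gamma R^2L$, so its backup serves expected weight at most $2\gamma L=1/96$. The set $J$ of its slots served by neither large device thus has $\mathbb E\,w(J)\ge1/2$. This set is light and has weight at most $L$. It is therefore a witness with probability at least $1/(4L)$.

*Advice.* By averaging, we can fix $j$, the other markets and their bids, and the mechanism's random bits so that a witness is found for at least a $1/(5L)$ fraction of the instances in $Y$ placed at position $j$. The slack covers the simulation by fair coins.

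The bid $b^2=Rw$ can be computed without a satisfying labeling. We thus obtain a polynomial-size circuit that inserts its input at position $j$, runs the mechanism, and accepts if it finds a witness. It accepts a $1/(5L)$ fraction of $Y$ and rejects every no-instance.

Start with all yes-instances of length $n$, remove those accepted, and repeat. After $O(Ln)$ circuits, none remain. The disjunction of these circuits solves the problem in (LC2). Hence NP ⊆ P/poly. □
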